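# Quantifying Misspecification in Gaussian-Mixture Bounds on Causal Effects under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bounds on the conditional average treatment effect (CATE) computed from a $J$-component Gaussian mixture for the outcome, as proposed by Jesson et al. (2021), when the mixture model is wrong. We take the propensity score as known and the mixture to maximize the population likelihood. For outcomes with fourth moment at most one and density at most $M$, we prove that the worst-case error of the bounds is of order $\min\{1,\sqrt{\log M/J}\}$. This holds for $J\ge3$ and large $M$, with constants depending on the confounding level $\Gamma>1$ and the propensity. In the lower bound, the true CATE falls outside the reported interval by this amount. The cause is the likelihood objective, since other $J$-component mixtures have error $O(J^{-2})$. The upper bound rests on a transport inequality in which the Kullback–Leibler divergence is replaced by the likelihood gain available from one more component. Finally, assuming only finite variance, we find the exact inflation of $\Gamma$ that makes the interval valid at every fixed point of the EM algorithm. It has a closed form and is the same for every $J\ge2$.

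## 1 Introduction

Could an unrecorded factor reverse the treatment recommended for a patient? How strong would it have to be? And if a fitted model answers these questions, how much of the answer comes from the form of the model?

Sensitivity analysis addresses the first two questions. Under the Marginal Sensitivity Model (MSM) of Tan (2006), a parameter $\Gamma$ limits hidden confounding, and the CATE is confined to an interval (Kallus et al., 2019). Jesson et al. (2021) compute this interval from a mixture density network (Bishop, 1994). The network outputs $J$ Gaussian components for each individual and is trained by maximum likelihood. One fit then serves every $\Gamma$, so a recommendation can be deferred when a small $\Gamma$ would overturn it.

Later work improved the target of this computation. Dorn and Guo (2023) and Dorn et al. (2025) derived the sharp interval. Frauen et al. (2023) evaluate sharp bounds on fitted conditional densities. Oprescu et al. (2023) obtain validity and quasi-oracle rates from nuisance regressions specific to each $\Gamma$. They describe the interval of Jesson et al. as valid but not sharp.

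That validity rests on Theorem 1 of Jesson et al., which assumes that the fitted density converges to the true one. Their experiments fix $J=5$. To our knowledge, no existing result says what survives without convergence, or how large $J$ must be. Approximation theory for mixtures (Li and Barron, 1999; Ma et al., 2024) controls the error in the density, mainly for targets that are themselves mixtures. The causal bounds depend on a much weaker distance, and on which mixture the likelihood selects.

We determine how far the guarantee can be extended, with known propensities and at the population level. In Section 3.2 we replace density convergence by a bound on the density and on its fourth moment, and obtain the rate $J^{-1/2}$. In Section 3.3 we show that this rate cannot be improved for maximum likelihood, although the model class permits $J^{-2}$. In Section 3.4 we assume only finite variance and give the exact correction to $\Gamma$. In Section 4 we describe the examples behind the lower bounds and their consequence for deferral.

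## 2 Sources of Error in a Fitted Interval

Let $T\in\{0,1\}$ be the treatment, $Y^0,Y^1$ the potential outcomes, and $Y=Y^T$ the observed outcome. We fix covariates $\mathbf X=\mathbf x$ of any dimension and suppress them from the notation. The CATE is $\tau=\mathbb E[Y^1-Y^0\mid\mathbf x]$. The data identify the propensity $e_t=P(T=t\mid\mathbf x)\in(0,1)$ and the law $P_t$ of $Y$ given $\mathbf x$ and $T=t$. The MSM states that conditioning further on the hidden confounder changes the odds of treatment by a factor between $1/\Gamma$ and $\Gamma$.

A fitted interval can differ from the set of possible values of $\tau$ for three reasons.

1. **Slack.** The bound being estimated may not be sharp.
2. **Estimation.** The network may fall short of the best likelihood available to it.
3. **Misspecification.** The best $J$-component mixture may differ from $P_t$.

The third is our subject. To isolate it, we use the true propensities and evaluate all integrals exactly. It remains with unlimited data and unrestricted hidden layers, because the output layer still has $J$ components.

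For fixed $J$, misspecification is unavoidable for the bounded outcomes in the theorem of Jesson et al. Along a subsequence of any sequence of fits, each weighted component converges almost everywhere to zero or to a multiple of a Gaussian density. The limit therefore has mass less than one on every bounded set.

## 3 Main Results

### 3.1 Preliminaries

#### 3.1.1 Bounds under Hidden Confounding

For an arm with propensity $e$ and for $\Gamma>1$, put
$$a=e+\frac{1-e}{\Gamma},\qquad b=e+(1-e)\Gamma,\qquad \kappa=\frac ba\in(1,\Gamma^2),\qquad \rho(z)=az+(b-a)z_+ .$$
We write $\kappa_t(\Gamma)$ when $e=e_t$. If $e=1/2$, then $\kappa=\Gamma$.

Kallus et al. and Jesson et al. bound the mean potential outcome from above by $\sup_{a\le w(\cdot)\le b}\mathbb E_P[w(Y)Y]/\mathbb E_P[w(Y)]$. This is at most $c$ exactly when $\mathbb E_P\rho(Y-c)\le0$. It is therefore the expectile (Newey and Powell, 1987)
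$$K_\kappa(P)=\text{the root }c\text{ of }\ \mathbb E_P\big[(Y-c)+(\kappa-1)(Y-c)_+\big]=0. \tag{1}$$
The sharp upper bound is
$$S(P)=\min_c\{c+\mathbb E_P\rho(Y-c)\}\le K_\kappa(P). \tag{2}$$
The minimizers in (2) are the $\Gamma/(1+\Gamma)$-quantiles of $P$.

Let $\check P$ be the law of $-Y$, and write $\mathbf P=(P_0,P_1)$. The interval of Jesson et al. is
$$\mathcal T(\mathbf P;\Gamma)=\big[-K_{\kappa_1}(\check P_1)-K_{\kappa_0}(P_0),\ \ K_{\kappa_1}(P_1)+K_{\kappa_0}(\check P_0)\big].$$
Replacing $K$ by $S$ gives $\mathcal T^*(\mathbf P;\Gamma)\subseteq\mathcal T(\mathbf P;\Gamma)$. We use the known fact that $\mathcal T^*(\mathbf P;\Gamma)$ is exactly the set of CATE values of causal models that satisfy the MSM and generate the observed law (Dorn and Guo, 2023; Dorn et al., 2025; see Result 1 of Oprescu et al., 2023).

Let $d$ be the larger of the two distances between corresponding endpoints of two intervals. Let $W_1(P,Q)=\sup|\mathbb E_Pf-\mathbb E_Qf|$ over 1-Lipschitz $f$. The integrand in (1) is $\kappa$-Lipschitz in $Y$ and has slope at most $-1$ in $c$. Hence $K_\kappa$ is $\kappa$-Lipschitz in $W_1$. So is $S$, because $b\le\kappa$. It follows that
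$$d\big(\mathcal T(\mathbf Q;\Gamma),\mathcal T(\mathbf P;\Gamma)\big)\le\Gamma^2\sum_tW_1(P_t,Q_t), \tag{3}$$
and likewise for $\mathcal T^*$.

#### 3.1.2 Fitting a Mixture

Let $\mathcal G_J$ be the set of Gaussian mixtures with at most $J$ components, with free means and positive variances. For $Q$ with density $q=\sum_j\pi_j\phi_j$, define
$$L(P,Q)=\mathbb E_P\log q(Y),\qquad L_J(P)=\sup_{Q\in\mathcal G_J}L(P,Q).$$
A maximizer is a **best fit**.

The responsibilities of $Q$ are $r_j=\pi_j\phi_j/q$. We call $Q$ an **EM fixed point** for $P$ if each measure $r_jP$ has mass $\pi_j$ and, once normalized, the mean and variance of $\phi_j$. If $P$ has a bounded density and a finite fourth moment, best fits exist and are EM fixed points (Lemma 6).

For $M\ge2$, let
$$\mathcal P_M=\{P:\ P\text{ has a density at most }M,\ \ \mathbb E_PY^4\le1\}.$$
This class imposes no smoothness and contains every density on $[-1,1]$ bounded by $M$. We write $\|Y\|_{k,P}=(\mathbb E_P|Y|^k)^{1/k}$.

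### 3.2 Bounding the Error for a Fixed Number of Components, $J$

Weighted Pinsker inequalities bound $W_1(P,Q)$ by a multiple of $\sqrt{\mathrm{KL}(P\|Q)}$ (Bolley and Villani, 2005). That divergence is the likelihood shortfall of $Q$ against all densities. It suffices to compare with mixtures that have one more component.

**Theorem 1.** *Suppose that $P$ has a bounded density and a finite fourth moment. Then, for every $J\ge1$ and $Q\in\mathcal G_J$,*
$$W_1(P,Q)\le C\big(\|Y\|_{4,P}+\|Y\|_{2,Q}\big)\sqrt{L_{J+1}(P)-L(P,Q)}.$$
*The constant $C$ is absolute. In particular, it depends neither on $J$ nor on the density bound.*

On $\mathcal P_M$, the extra component is worth at most $C\log M/J$ in log-likelihood (Lemma 8). This gives a guarantee without density convergence.

**Theorem 2.** *Suppose that*

*(i) $P_0,P_1\in\mathcal P_M$;*

*(ii) $Q_t\in\mathcal G_J$ has likelihood shortfall $\eta_t=L_J(P_t)-L(P_t,Q_t)$.*

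*Then, for an absolute constant $C$ and all $\Gamma>1$,*
$$d\big(\mathcal T(\mathbf Q;\Gamma),\mathcal T(\mathbf P;\Gamma)\big)\le C\Gamma^2\sum_t\big(1+\|Y\|_{2,Q_t}\big)\sqrt{\eta_t+\frac{\log M}{J}}.$$
*For best fits, the distance is at most $C\Gamma^2\min\{1,\sqrt{\log M/J}\}$. Both statements also hold for $\mathcal T^*$.*

The proofs are in Appendix B. The two terms under the root correspond to estimation and misspecification. The average of $\eta_t$ over the training distribution is the network's excess log-loss over the best $J$-component predictor.

### 3.3 Tightness of the Rate

**Theorem 3.** *Fix $\Gamma>1$ and $e_1\in(0,1)$. There are $c_*>0$ and $M_0$, depending only on these, with the following property. For all $J\ge3$ and $M\ge M_0$, there is a causal model satisfying the MSM at level $\Gamma$, with propensity $e_1$ and $P_0,P_1\in\mathcal P_M$, such that every pair of best fits $\mathbf Q$ satisfies*
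$$\tau\ \ge\ \max\mathcal T(\mathbf Q;\Gamma)+c_*\min\Big\{1,\sqrt{\frac{\log M}{J}}\Big\}.$$
*The same holds if the upper endpoint is replaced by its mean plus two standard deviations over any ensemble of best fits.*

The proof is in Appendix C. Since $\tau\in\mathcal T(\mathbf P;\Gamma)$, Theorem 2 is tight in $J$ and $M$ jointly. The error is also in the harmful direction: the reported interval excludes the true effect. Neither the slack in $\mathcal T$ nor the ensemble correction of Jesson et al. covers it. Using the sharp formula on the same fit only narrows the interval.

The model class contains much better approximations, as a standard discretization by conditional means shows.

**Proposition 4.** *Suppose that $P_0,P_1$ have densities and second moments at most one. Then there are $Q_0,Q_1\in\mathcal G_J$ such that, for all $\Gamma>1$,*
$$d\big(\mathcal T(\mathbf Q;\Gamma),\mathcal T(\mathbf P;\Gamma)\big)\le14\,\Gamma^2/J^2,$$
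*and likewise for $\mathcal T^*$.*

Thus, in the range of Theorem 3, maximum likelihood needs order $\varepsilon^{-2}\log M$ components to reach a small worst-case error $\varepsilon$. Order $\varepsilon^{-1/2}$ components suffice to represent the bounds to that accuracy.

### 3.4 Restoring Validity by Inflating $\Gamma$

Without a bound on the density, Theorem 3 rules out uniform accuracy for every $J\ge3$. Validity can still be recovered by evaluating the fit at a larger level $\Gamma'$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, define
$$g(z)=z\Phi(z)+\varphi(z),\qquad \Psi(\kappa)=\frac{g(\theta)}{g(-\theta)},\quad\text{where }\theta=\frac{\kappa-1}{2\sqrt\kappa}. \tag{4}$$

**Theorem 5.** *Fix the propensities and $\Gamma,\Gamma'>1$.*

*(a) Suppose that $\kappa_t(\Gamma')\ge\Psi(\kappa_t(\Gamma))$ for both $t$. Then, for all $P_0,P_1$ with finite variance and all EM fixed points $Q_0,Q_1$ with any number of components,*
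$$\mathcal T(\mathbf Q;\Gamma')\supseteq\mathcal T(\mathbf P;\Gamma)\supseteq\mathcal T^*(\mathbf P;\Gamma).$$

*(b) Suppose that $\kappa_t(\Gamma')<\Psi(\kappa_t(\Gamma))$ for some $t$. Then, for every $J\ge2$, there is a causal model satisfying the MSM at level $\Gamma$, in which $P_0,P_1$ have bounded supports and bounded densities, such that $\tau\notin\mathcal T(\mathbf Q;\Gamma')$ for every pair of best fits in $\mathcal G_J$.*

The proof is in Appendix D. For a single component, part (a) follows directly from the mean–variance bound of Scarf (1958). The new points are that the same correction works for every mixture, including poor local optima, and that no number of components reduces it.

## 4 Examples

### 4.1 A Comb of Narrow Peaks

For Theorem 3, we start from one broad Gaussian and $J-1$ narrow peaks. Each peak has mass of order $1/J$ and height of order $M$, as might arise when some outcomes are recorded near round numbers. We then perturb the broad component by an amount $\varepsilon$, keeping its mass, mean and variance fixed.

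The perturbation moves the causal bound by order $\varepsilon$, but fitting it gains only order $\varepsilon^2$ in log-likelihood. Giving up one peak costs order $\log M/J$. Every best fit therefore keeps the peaks and ignores the perturbation until $\varepsilon^2$ reaches that order.

### 4.2 Outcomes Concentrated near Zero

For Theorem 5(b), most outcomes lie in $J-1$ very narrow spikes near zero. These occupy all but one component. The last component must describe the remaining outcomes, which we take close to the two-point law that attains Scarf's bound.

### 4.3 Deferral

When $e_0=e_1=1/2$, Theorem 5 says that protection against confounding of level $\Gamma$ requires exactly $\Gamma'=\Psi(\Gamma)$.

**Table 1.** Required level at propensity $1/2$, from (4). The first three columns are the levels used by Jesson et al.

| $\Gamma$ | $e^{0.5}\approx1.65$ | $e\approx2.72$ | $e^{1.5}\approx4.48$ | $10$ | $20$ |
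|---|---|---|---|---|---|
| $\Psi(\Gamma)$ | 1.89 | 3.72 | 8.12 | 41.8 | 352 |

As $\Gamma\downarrow1$, we have $\log\Psi(\Gamma)\sim\sqrt{\pi/2}\,\log\Gamma$, so weak confounding needs only a mild correction. As $\Gamma\to\infty$, the expansion $g(-\theta)\sim\varphi(\theta)/\theta^2$ gives $\log\Psi(\Gamma)\sim\Gamma/8$.

Suppose that a recommendation is issued because the fitted interval at level $\Gamma'$ excludes zero. Part (a) certifies its sign up to confounding level $\Psi^{-1}(\Gamma')$, which grows only like $8\log\Gamma'$. Shifting the outcomes in part (b) shows that no larger level can be certified in general.

## 5 Conclusion

Causal bounds from a Gaussian mixture retain guarantees when the mixture is wrong. On $\mathcal P_M$, their worst-case error is of order $\min\{1,\sqrt{\log M/J}\}$ for $J\ge3$ and large $M$. With only finite variance, the exact price of validity is $\Psi$.

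These are worst-case statements with known propensities, and the lower bounds concern population fits with no floor on the component variances. They do not contradict the experiments of Jesson et al. Those benchmarks have a binary confounder and Gaussian noise, so their outcome laws lie in $\mathcal G_2$ and cannot reveal the effect studied here.

## Appendix A. Best Fits

We use the variational form of the likelihood (Neal and Hinton, 1998). A *partition* is a tuple $r=(r_1,\dots,r_J)$ of nonnegative measurable functions with sum one. Let $w_j=\mathbb E_Pr_j$, and omit cells with $w_j=0$. Let $m_j$ and $s_j^2$ be the mean and variance of $r_jP/w_j$. Write $\phi^r_j$ for the density of $N(m_j,s_j^2)$, and put $Q_r=\sum_jw_jN(m_j,s_j^2)$. Define
$$F(r)=\sum_j\mathbb E_P\Big[r_j\log\frac{w_j\phi_j^r}{r_j}\Big]=\sum_jw_j\log\frac{w_j}{s_j}-\mathbb E_P\sum_jr_j\log r_j-\tfrac12\log(2\pi e). \tag{5}$$

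**Lemma 6.** *Let $P$ have density at most $M$ and a finite fourth moment.*

*(a) Every cell has $s_j\ge w_j/(4M)$.*

*(b) $L(P,Q_r)\ge F(r)$. If $r$ consists of the responsibilities of $Q$, then $F(r)\ge L(P,Q)+\mathrm{KL}(Q_r\|Q)$.*

*(c) $L_J(P)=\max_rF(r)$. Best fits exist and are EM fixed points. In particular, they have the same second moment as $P$.*

*Proof.* (a) A density bounded by $B$ has variance at least $1/(12B^2)$. Take $B=M/w_j$.

(b) The first claim is Jensen's inequality. For responsibilities, $L(P,Q)=\sum_j\mathbb E_P[r_j\log(\pi_j\phi_j/r_j)]$. Since $\log(\phi_j^r/\phi_j)$ is a quadratic polynomial,
$$F(r)-L(P,Q)=\sum_jw_j\log\frac{w_j}{\pi_j}+\sum_jw_j\mathrm{KL}(\phi_j^r\|\phi_j). \tag{6}$$
This is the divergence between the joint laws of label and outcome, so it is at least $\mathrm{KL}(Q_r\|Q)$.

(c) Partitions form a weakly compact subset of $L^2(P)^J$, on which $\mathbb E_P[r_jY^k]$ is weakly continuous for $k=0,1,2$. Since $w_j/(4M)\le s_j\le(\mathbb E_PY^2/w_j)^{1/2}$, the term $w_j\log(w_j/s_j)$ extends continuously by zero at $w_j=0$. The entropy term in (5) is concave and norm-continuous, hence weakly upper semicontinuous. So $F$ has a maximizer $r$, and by (b), $Q_r$ is a best fit with $L_J(P)=F(r)$. For any best fit, (6) must vanish, which is the fixed-point property. ∎

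We also need a standard inequality. For laws $Q,Q'$ with densities,
$$W_1(Q,Q')\le\int|y|\,|q-q'|\le\sqrt{2\big(\mathbb E_QY^2+\mathbb E_{Q'}Y^2\big)\,\mathrm{KL}(Q\|Q')}. \tag{7}$$
The second step is Cauchy–Schwarz together with $\int(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(Q\|Q')$.

## Appendix B. Upper Bounds

In this appendix, $C$ denotes absolute constants. Testing a fit by adding one component goes back to Lindsay (1983) and Li and Barron (1999). Deducing weak approximation from a small increment is in the spirit of Frieze and Kannan (1999). The difficulty here is that the components have arbitrary scales, so likelihood ratios are unbounded. We first treat a single scale.

**Lemma 7.** *Let $Q$ be a finite Gaussian mixture, with density $q=\sum_j\pi_j\phi_j$, whose components have means in $[0,1]$ and standard deviations in $[1,2]$. Let $P$ have the same second moment as $Q$. Suppose that, for some $\delta\ge0$ and every positive multiple $\zeta$ of a Gaussian density,*
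$$\mathbb E_P\log(1+\zeta/q)\le\int\zeta+\delta. \tag{8}$$
*Then $W_1(P,Q)\le C\sqrt\delta$.*

*Proof.* Both second moments are at most 5, so the claim is trivial for $\delta>1$. The case $\delta=0$ follows by a limit. Assume $0<\delta\le1$.

*Step 1: tails.* Let $\phi_*$ be the $N(0,9)$ density and $R=\phi_*/q$. Every $\phi_j(y)$ is at most $Ce^{-y^2/10}$. Hence
$$(1+y^2)^3\max_j\frac{\phi_j(y)}{q(y)}\le CR(y),\qquad 1+y^2\le C\big(1+\log_+R(y)\big). \tag{9}$$
Taking $\zeta=\delta\phi_*$ in (8) gives $\mathbb E_P\log(1+\delta R)\le2\delta$.

Let $B=\{\delta R\le1\}$. On $B$, we have $\log(1+\delta R)\ge\delta R/2$. Off $B$, we have $\log(1+\delta R)\ge\log2$ and $\log R\le\log(1/\delta)+\log(1+\delta R)$. Therefore
$$\mathbb E_P[R1_B]\le4,\qquad \mathbb E_P[(1+Y^2)1_{B^c}]\le C\delta\big(1+\log(1/\delta)\big)\le C\sqrt\delta. \tag{10}$$

*Step 2: excess mass in a window.* Let $\psi$ be a Gaussian density and $\lambda>0$. Apply (8) with $\zeta=\lambda\psi\phi_j$, use $\log(1+v)\ge(v-v^2/2)1_B$ for $v\ge0$, and average over $j$ with weights $\pi_j$. With $\chi=\sum_j\pi_j\phi_j^2/q^2\le\max_j\phi_j/q$, this gives
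$$\lambda\big(\mathbb E_P[\psi1_B]-\mathbb E_Q\psi\big)-\tfrac12\lambda^2\,\mathbb E_P[\psi^2\chi1_B]\le\delta.$$
Optimizing over $\lambda$,
$$\mathbb E_P[\psi1_B]-\mathbb E_Q\psi\le\sqrt{2\delta\,\mathbb E_P[\psi^2\chi1_B]}. \tag{11}$$

*Step 3: all windows of one width.* For $0<s\le1$, let $\gamma_s$ be the $N(0,s^2)$ density and $D_s=(P-Q)*\gamma_s$. Put $V(z)=\mathbb E_P[\gamma_s(z-Y)^2\chi1_B]$. By (11),
$$D_s(z)_+\le\sqrt{2\delta V(z)}+\mathbb E_P[\gamma_s(z-Y)1_{B^c}].$$
Cauchy–Schwarz, (9) and (10) give
$$\Big(\int(1+z^2)\sqrt V\Big)^2\le\pi\int(1+z^2)^3V\le\frac Cs\,\mathbb E_P[(1+Y^2)^3\chi1_B]\le\frac Cs .$$
By (10), the term involving $B^c$ has integral at most $C\sqrt\delta$ against $1+z^2$. The second moments agree, so $\int(1+z^2)D_s=0$. Hence
$$\int(1+z^2)|D_s|=2\int(1+z^2)(D_s)_+\le C\sqrt{\delta/s}. \tag{12}$$

*Step 4: all widths.* Let $f$ be 1-Lipschitz with $f(0)=0$, and let $s_k=2^{-k/2}$. Since $\gamma_{s_k}*\gamma_{s_k}=\gamma_{s_{k-1}}$,
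$$f=f*\gamma_1+\sum_{k\ge1}\gamma_{s_k}*(f-f*\gamma_{s_k}).$$
The series converges uniformly, because $\|f-f*\gamma_s\|_\infty\le s$. By (12),
$$|\mathbb E_Pf-\mathbb E_Qf|\le\int|z||D_1|+\sum_{k\ge1}s_k\int|D_{s_k}|\le C\sqrt\delta\Big(1+\sum_{k\ge1}\sqrt{s_k}\Big).\qquad∎$$

**Proof for Theorem 1.** By scaling, assume $\mathbb E_PY^4=1$. Let $\Delta=L_{J+1}(P)-L(P,Q)$, and let $r$ be the responsibilities of $Q$. Lemma 6(b) gives $\mathrm{KL}(Q_r\|Q)\le\Delta$. By (7), $W_1(Q_r,Q)\le C(1+\|Y\|_{2,Q})\sqrt\Delta$. It remains to show that $W_1(P,Q_r)\le C\sqrt\Delta$.

For $(k,i)\in\mathbb Z^2$, let the group $G=G(k,i)$ consist of the cells with
$$2^k\le s_j<2^{k+1},\qquad i2^k\le m_j<(i+1)2^k.$$
For a nonempty group, put $r_G=\sum_{j\in G}r_j$, $w_G=\mathbb E_Pr_G$ and $P_G=r_GP/w_G$. Let $Q_G$ have density $q_G=w_G^{-1}\sum_{j\in G}w_j\phi_j^r$. Then $P_G$ and $Q_G$ have the same mean and variance. The log-sum inequality gives
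$$\sum_G\mathbb E_P\Big[r_G\log\frac{w_Gq_G}{r_G}\Big]\ge F(r)\ge L(P,Q).$$

In one group, replace $q_G$ by $(q_G+\zeta)/(1+\int\zeta)$. The resulting mixture over all groups lies in $\mathcal G_{J+1}$. By Jensen's inequality and the last display,
$$L_{J+1}(P)\ge L(P,Q)+w_G\Big\{\mathbb E_{P_G}\log(1+\zeta/q_G)-\log\Big(1+\int\zeta\Big)\Big\}.$$
So $(P_G,Q_G)$ satisfies (8) with $\delta=\Delta/w_G$. Applying Lemma 7 after the change of variable $y\mapsto2^{-k}y-i$,
$$W_1(P,Q_r)\le\sum_Gw_GW_1(P_G,Q_G)\le C\sqrt\Delta\sum_G2^k\sqrt{w_G}.$$

To bound the last sum, let $v_{k,i}=1+16^k(1+i^2)^2$. Every cell of $G(k,i)$ has $m_j^2+s_j^2\ge4^k(1+i^2)/3$. Also $\sum_jw_j(m_j^2+s_j^2)^2\le\mathbb E_PY^4=1$. Thus $\sum_Gw_Gv_{k,i}\le10$, and Cauchy–Schwarz gives
$$\Big(\sum_G2^k\sqrt{w_G}\Big)^2\le10\sum_{k,i}\frac{4^k}{v_{k,i}}\le C\Big(\sum_{k\le0}2^k+\sum_{k>0}4^{-k}\Big)\le C.$$
Here we used $\sum_iv_{k,i}^{-1}\le C2^{-k}$ for $k\le0$ and $\sum_iv_{k,i}^{-1}\le C16^{-k}$ for $k>0$. ∎

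**Lemma 8.** *If $P\in\mathcal P_M$, then $L_{J+1}(P)-L_J(P)\le C\log M/J$.*

*Proof.* We have $L_{J+1}(P)\le\int p\log p\le\log M$ and $L_J(P)\ge L(P,N(0,1))\ge-2$. So we may assume that $n=J+1$ exceeds a large absolute constant. Take an optimal partition with $n$ cells. If a cell is empty, there is nothing to prove.

Merge two cells $i,j$ into $r'=r_i+r_j$, with mass $w$ and standard deviation $s$. The log-sum inequality gives $\mathbb E_P[r_l\log(r_l/r')]\ge w_l\log(w_l/w)$ for $l\in\{i,j\}$. By (5),
$$L_{J+1}(P)-L_J(P)\le\sum_{l\in\{i,j\}}w_l\log(s/s_l). \tag{13}$$
The right side is the merging cost of Runnalls (2007). We find a pair for which it is small.

If two cells have mass at most $n^{-2}$, merge them. Then $s\le w_l^{-1/2}$, and by Lemma 6(a) each term of (13) is at most $w_l\log(4Mw_l^{-3/2})\le C\log M/n$.

Otherwise, use $\sum_lw_l(1+m_l^2+s_l^2)\le2$. At least $n/2-1$ cells satisfy
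$$w_l>n^{-2},\qquad w_l(1+m_l^2+s_l^2)\le4/n.$$
For these, set $x_l=nw_l/4\le1$, and put cell $l$ in class $h\ge0$ if $4^{-h-1}<x_l\le4^{-h}$. There are $O(\log n)$ classes, so at least $n/4$ cells lie in classes with two or more members. Hence some class $h$ has
$$N\ge\max\{2,\ n2^{-h}/8\}$$
members. Their points $(m_l,s_l)$ lie in $[-R,R]\times(0,R]$, where $R=2^{h+1}$.

Choose $k\ge0$ with $2^{k+1}\le N<2^{k+2}$. Divide the rectangle into the strips $R2^{-p-1}<s_l\le R2^{-p}$ for $0\le p<k$, and the strip $s_l\le R2^{-k}$ for $p=k$. Cut strip $p$ into $2^p$ boxes of equal width. There are $2^{k+1}-1<N$ boxes, so two cells $i,j$ share a box. If it is in strip $p$, then
$$s^2\le\max(s_i^2,s_j^2)+(m_i-m_j)^2/4\le2(R2^{-p})^2.$$
Thus $s\le6\max\{s_l,R/N\}$ for both $l\in\{i,j\}$.

Now $R/N\le16/(nx_l)$, and $s_l\ge x_l/(nM)$ by Lemma 6(a). Each term of (13) is therefore at most
$$\frac{4x_l}{n}\log\frac{96M}{x_l^2}\le\frac{C\log M}{n}.\qquad∎$$

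**Proof for Theorem 2.** Combine Theorem 1, Lemma 8 and (3). For a best fit, $\eta_t=0$ and $\|Y\|_{2,Q_t}=\|Y\|_{2,P_t}\le1$, which also gives $W_1(P_t,Q_t)\le2$. ∎

**Proof for Proposition 4.** Fix an arm with law $P$. Let $\nu_1=(1+y^2)P(dy)$ and $\nu_2=dy/(1+y^2)$. Cut $\mathbb R$ into $J$ intervals of equal $(\nu_1+\nu_2)$-measure, which is at most $(2+\pi)/J$. Form $P'$ by moving the mass of each interval to its conditional mean.

For $c$ in the interval $I$,
$$\mathbb E_P(Y-c)_+-\mathbb E_{P'}(Y-c)_+=\min\big\{\mathbb E_P[(Y-c)_+1_I],\ \mathbb E_P[(c-Y)_+1_I]\big\}.$$
If $0\le c\le y$, then $y-c\le(1+y^2)\nu_2([c,y])$. The symmetric bound holds for $y\le c\le0$. So the minimum is at most
$$\nu_1(I)\nu_2(I)\le\frac{(2+\pi)^2}{4J^2}<\frac7{J^2}.$$
Replacing the atoms of $P'$ by sufficiently narrow Gaussians preserves the mean and keeps the error below $7/J^2$ for all $c$. By (1) and (2), each of the two terms in an endpoint changes by at most $7(\kappa-1)/J^2$. ∎

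## Appendix C. Lower Bound

**Proof for Theorem 3.** We first construct one arm. All constants, including those implicit in $O(\cdot)$ and $\gtrsim$, depend only on $\Gamma$ and $e$. The parameter $N$ is assumed to exceed such a constant.

*Step 1: the construction.* Let $u=1/(1+\Gamma)$, $w_+=u/2$ and $w_-=1-3u/2$. Choose constants $\ell_+,\ell_-\ge5$ with
$$bw_+\ell_++(b-a)u\varphi(0)=aw_-\ell_-. \tag{14}$$
Let $Q\in\mathcal G_J$ consist of $uN(0,1)$ and two combs:

- The right comb has $\lfloor(J-1)/2\rfloor$ equally weighted Gaussian teeth of total mass $w_+$, placed symmetrically about $\ell_+$.
- The left comb has $\lceil(J-1)/2\rceil$ equally weighted teeth of total mass $w_-$, placed symmetrically about $-\ell_-$.

In each comb the centres $y_i$ are $1/J$ apart. Every tooth has standard deviation $\sigma=1/(NJ)$ and mass of order $1/J$. Thus $q\le CN$ and $\mathbb E_QY^4\le C$.

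Define
$$h(y)=\Big(|y|-\tfrac3{16}-\tfrac{15}{16}y^2\Big)1_{\{|y|\le1\}}.$$
This function is even, with $\int_0^1h=\int_0^1y^2h=0$ and $\int_0^1yh=1/192$. In particular, it is orthogonal to all quadratic polynomials. Let $P$ have density
$$p=q+\varepsilon h,\qquad\varepsilon=c_0\min\big\{1,\sqrt{\log N/J}\big\},$$
where $c_0\le u\varphi(1)$ is a small constant. Then $p\ge0$, and $\mathrm{KL}(P\|Q)\le\varepsilon^2\int h^2/q\le C_1\varepsilon^2=:\eta$.

Let $\widehat Q$ be any best fit to $P$, so that $\mathrm{KL}(P\|\widehat Q)\le\eta$. For an event $A$ with $P(A)>0$, data processing gives
$$P(A)\log\frac{P(A)}{\widehat Q(A)}-P(A)+\widehat Q(A)\le\eta.$$
The left side is at least $\widehat Q(A)/2-P(A)\log2$. Consequently,
$$P(A)\exp\big(-1-\eta/P(A)\big)\le\widehat Q(A)\le2\eta+2P(A). \tag{15}$$

*Step 2: each tooth occupies a component of $\widehat Q$.* Let
$$A_i=[y_i-\sigma,\,y_i+\sigma],\qquad I_i=\big(y_i-\tfrac1{2J},\,y_i+\tfrac1{2J}\big).$$
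The $I_i$ are disjoint and lie outside $[-4,4]$. We have $P(A_i)\ge c_1/J$ and $P(I_i)\le C/J$. The latter holds because, within each comb, the translates $I_i-y_l$ are disjoint.

Choose $c_0$ so that $C_1c_0^2/c_1\le1/4$. Then (15) gives
$$\widehat Q(A_i)\gtrsim N^{-1/4}/J,\qquad\widehat Q(I_i)\le C\log N/J.$$
For large $N$, some component density $\phi$ of $\widehat Q$ therefore satisfies $\int_{I_i}\phi\le\sqrt N\int_{A_i}\phi$.

Let $y^*$ maximize $\phi$ on $A_i$, and let $H=\{y:\phi(y)\ge\phi(y^*)/2\}$. This is an interval containing $y^*$ and the mean of $\phi$. Its length is at least twice the standard deviation of $\phi$. Moreover,
$$|H\cap I_i|\le\frac{2\int_{I_i}\phi}{\phi(y^*)}\le4\sigma\sqrt N=\frac4{J\sqrt N}.$$
For large $N$, this is less than the distance from $y^*$ to either end of $I_i$, so $H\subset I_i$. Hence $\phi$ has its mean in $I_i$ and standard deviation at most $2/(J\sqrt N)$. This identifies $J-1$ distinct narrow components.

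*Step 3: $\widehat Q$ is very close to $Q$.* Put $\xi=(NJ)^{-4}$. At distance at least one from its mean, a Gaussian density with standard deviation $s$ is at most $Cs^8$. So the narrow components of $\widehat Q$, and the teeth of $Q$, contribute $O(\xi)$ to the densities on $[-3,3]$.

By (15), $\widehat Q([-3,-2])$ and $\widehat Q([2,3])$ are bounded below by a constant. There is therefore a $J$th component, whose weighted density exceeds a positive constant somewhere in each of these intervals. By unimodality, it exceeds that constant throughout $[-1,1]$. It follows that on $[-1,1]$, the function $\log(q/\widehat q)$ is a quadratic polynomial plus $O(\xi)$.

Optimality of $\widehat Q$ and orthogonality of $h$ now give
$$0\ge\int p\log\frac q{\widehat q}=\mathrm{KL}(Q\|\widehat Q)+\varepsilon\int h\log\frac q{\widehat q}\ge\mathrm{KL}(Q\|\widehat Q)-C\xi.$$
The laws $\widehat Q$, $P$ and $Q$ have the same second moment. By (7), $W_1(Q,\widehat Q)\le C\sqrt\xi$.

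*Step 4: the bounds.* The teeth have mass and first absolute moment $O(\xi)$ on the far side of zero. By (14),
$$\mathbb E_Q\rho(Y)=O(\xi),\qquad P(Y>0)=Q(Y>0)=u+O(\xi).$$
Thus $K_\kappa(Q)=O(\xi)$, and Step 3 gives
$$|K_\kappa(\widehat Q)|\le C(NJ)^{-2}. \tag{16}$$

Let $v(y)=a+(b-a)1_{\{y>0\}}$. Since $a+(b-a)u=1$, we have $\mathbb E_Pv=1+O(\xi)$. Also $\rho(y-c)\ge v(y)(y-c)$, with equality at $c=0$. A minimizer $c$ in (2) is a $(1-u)$-quantile of $P$, so $|c|\le C$ by Chebyshev's inequality. Therefore
$$S(P)\ge\mathbb E_P\rho(Y)+c(1-\mathbb E_Pv)\ge\frac{(b-a)\varepsilon}{192}-C\xi. \tag{17}$$
Since $\varepsilon\ge c_0/\sqrt J$, the error terms in (16) and (17) are arbitrarily small multiples of $\varepsilon$ once $N$ is large, uniformly in $J$.

*Step 5: both arms.* Rescale $Y$ by a constant so that $\mathbb E_PY^4\le1$. The density is then at most $C_2N$, and we take $N=M/C_2$. Best fits and both bounds commute with scaling.

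Use this law for $P_1$ with $e=e_1$, and for $\check P_0$ with $e=e_0$. Take a causal model that attains the upper endpoint of $\mathcal T^*(\mathbf P;\Gamma)$. By (17),
$$\tau=S(P_1)+S(\check P_0)\gtrsim\min\big\{1,\sqrt{\log M/J}\big\}.$$
By (16), every pair of best fits has $|\max\mathcal T(\mathbf Q;\Gamma)|\le C(MJ)^{-2}$. The mean plus two standard deviations over an ensemble is at most three times this bound. Taking $M_0$ large completes the proof. ∎

## Appendix D. Exact Inflation of $\Gamma$

For standard normal $Z$, we have $g(z)=\mathbb E(z+Z)_+$. Put $\bar g(z)=(z+\sqrt{1+z^2})/2$. If $V$ has mean $z$ and variance one, then
$$\mathbb EV_+=\tfrac12(\mathbb EV+\mathbb E|V|)\le\bar g(z). \tag{18}$$
This is Scarf's bound. With $\theta$ as in (4), we have $\bar g(-\theta)=1/(2\sqrt\kappa)$ and $g(\theta)-g(-\theta)=\theta$. So both functions
$$U(z)=z+(\kappa-1)\bar g(z),\qquad G(z)=z+(\Psi(\kappa)-1)g(z)$$
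vanish at $z=-\theta$. A common root suffices for one component. To average over components, we need a pointwise comparison.

**Lemma 9.** *There is $\lambda>0$ such that $U(z)\le\lambda G(z)$ for all real $z$.*

*Proof.* The following are positive multiples of $G$ and $U$:
$$\widetilde G(z)=\frac{g(-\theta)z+\theta g(z)}{\varphi(\theta)},\qquad\widetilde U(z)=(1+\theta^2)z+\theta\sqrt{1+\theta^2}\sqrt{1+z^2}.$$
Both have value 0 and derivative 1 at $-\theta$. Let $D=\widetilde G-\widetilde U$. Then
$$D''(z)=\theta\Big\{e^{(\theta^2-z^2)/2}-\sqrt{1+\theta^2}\,(1+z^2)^{-3/2}\Big\}.$$
With $v=z^2$, this has the sign of
$$\theta^2-\log(1+\theta^2)-v+3\log(1+v).$$
That expression is concave in $v$, is positive at $v=0$ and $v=\theta^2$, and tends to $-\infty$. Hence, for some $z_1>\theta$, the derivative $D'$ increases on $[-z_1,z_1]$ and decreases on each of the two remaining half-lines.

Its limits are
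$$D'(-\infty)=-\theta\Big\{\frac{1-\Phi(\theta)}{\varphi(\theta)}+\theta-\sqrt{1+\theta^2}\Big\},\qquad D'(+\infty)=\theta\Big\{\frac{\Phi(\theta)}{\varphi(\theta)}-\theta-\sqrt{1+\theta^2}\Big\}.$$
Birnbaum (1942) proved that $(1-\Phi(\theta))/\varphi(\theta)\ge(\sqrt{4+\theta^2}-\theta)/2$ for $\theta\ge0$. This is at least $\sqrt{1+\theta^2}-\theta$, so $D'(-\infty)\le0$. Also $\Phi(\theta)\ge\frac12+\theta\varphi(\theta)$ and $1/(2\varphi(\theta))\ge e^{\theta^2/2}\ge\sqrt{1+\theta^2}$, so $D'(+\infty)\ge0$.

Since $D'(-\theta)=0$, it follows that $D'\le0$ to the left of $-\theta$ and $D'\ge0$ to the right. Thus $D\ge D(-\theta)=0$. ∎

**Proof for Theorem 5(a).** Let $Q=\sum_j\pi_jN(m_j,s_j^2)$ be an EM fixed point for $P$. Then $P$ is a mixture, with weights $\pi_j$, of laws with means $m_j$ and variances $s_j^2$. Put $c=K_{\Psi(\kappa)}(Q)$ and $z_j=(m_j-c)/s_j$. By (18) and Lemma 9,
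$$\mathbb E_P\big[(Y-c)+(\kappa-1)(Y-c)_+\big]\le\sum_j\pi_js_jU(z_j)\le\lambda\sum_j\pi_js_jG(z_j)=0.$$
Hence $K_\kappa(P)\le K_{\Psi(\kappa)}(Q)$. Apply this to both arms and their reflections, and use that $K_\kappa$ is nondecreasing in $\kappa$. ∎

**Lemma 10.** *Let $J\ge2$ and $u\in(0,1)$. Let $B$ be a law with bounded support and bounded density, with mean $m$ and variance $s^2$. Let $A$ be a measure of mass $1-u$ consisting of exactly $J-1$ atoms. Put $P^\sigma=A*\mathrm{Unif}[0,\sigma]+uB$. As $\sigma\downarrow0$, every choice of best fits to $P^\sigma$ in $\mathcal G_J$ converges in $W_1$ to $A+uN(m,s^2)$.*

*Proof.* Constants may depend on everything except $\sigma$. Placing a component of standard deviation $\sigma$ at each atom, and using $N(m,s^2)$ for the last, gives
$$L_J(P^\sigma)\ge(1-u)\log(1/\sigma)-C.$$
Let $r$ be the responsibilities of a best fit, padded with empty cells if necessary. By (5) and Lemma 6,
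$$L_J(P^\sigma)=F(r)\le\sum_jw_j\log(1/s_j)+C.$$

The measures $r_jP^\sigma$ are supported in a common compact set. Any sequence $\sigma\downarrow0$ thus has a subsequence along which they converge weakly, with all moments, to measures $\nu_j$ with $\sum_j\nu_j=A+uB$.

If $\nu_j$ is neither zero nor a point mass, then $w_j\log(1/s_j)$ stays bounded. For every other $j$, Lemma 6(a) with $M=C/\sigma$ bounds this term by $w_j\log(1/\sigma)+C$. Comparing the two displays shows that the point masses among the $\nu_j$ have total mass at least $1-u$.

Since $B$ has no atoms, these point masses sum to $A$. This takes at least $J-1$ cells, so exactly one cell remains and its limit is $uB$. A best fit matches the mass, mean and variance of each cell, which proves convergence along the subsequence. The limit is the same for all subsequences. ∎

**Proof for Theorem 5(b).** Suppose that the condition fails for $t=1$, and write $\kappa=\kappa_1(\Gamma)$ and $\kappa'=\kappa_1(\Gamma')<\Psi(\kappa)$. Let $u=1/(1+\Gamma)<1/2$. Let $B_0$ be the law on $\pm\sqrt{1+\theta^2}$ with mean $-\theta$. It has variance one and attains equality in (18). Define
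$$P^\circ=(1-u)\delta_0+uB_0,\qquad Q^\circ=(1-u)\delta_0+uN(-\theta,1).$$

Since $P^\circ(Y>0)\le u\le P^\circ(Y\ge0)$, zero is a minimizer in (2). Thus $S(P^\circ)=uaU(-\theta)=0$. On the other hand,
$$\mathbb E_{Q^\circ}\big[Y+(\kappa'-1)Y_+\big]=u\{-\theta+(\kappa'-1)g(-\theta)\}<0,$$
so $K_{\kappa'}(Q^\circ)=-4\varepsilon$ for some $\varepsilon>0$.

Apply Lemma 10 with $B$ a slight smoothing of $B_0$, with the atoms of $A$ close to zero, and then with $\sigma$ small. Both $S$ and $K_{\kappa'}$ are continuous in $W_1$. We obtain $P_1$ with bounded support and bounded density such that
$$S(P_1)\ge-\varepsilon,\qquad K_{\kappa'}(Q_1)\le-3\varepsilon\quad\text{for every best fit }Q_1.$$

Take $P_0$ uniform on a sufficiently short interval around zero. Its best fits have the same second moment, so the control arm contributes less than $\varepsilon/2$ in absolute value to each endpoint. Then
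$$\max\mathcal T^*(\mathbf P;\Gamma)>\max\mathcal T(\mathbf Q;\Gamma')+\varepsilon.$$
A causal model attaining the sharp upper endpoint proves the claim. If the condition fails for $t=0$, use the construction for $\check P_0$ and take $P_1$ concentrated near zero. ∎
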